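\documentclass[a4paper,11pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\On}{\mathcal{O}(n)}
\newcommand{\OC}{\mathcal{O}(n,\mathbb{C})}
\newcommand{\PS}{\mathbb{P}^S}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\IS}{\mathit{IS}}
\newcommand{\Grp}{\mathbb{G}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ve}{vec}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{condition}{Condition}

\begin{document}

\title{SVARs with breaks: A sharp bound on the number of\\ observationally equivalent parameters}
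\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a structural vector autoregression with breaks (SVAR-WB), the rank condition of Bacchiocchi and Kitagawa (2024) tells whether the observationally equivalent structural parameters are isolated, but not how many there are. We determine the maximum number. With $n$ variables, $s$ regimes and arbitrary linear equality restrictions, the rank condition implies that almost every identified set has at most $(2^nN_n)^s$ points. Here $N_n=1,2,5,24,149,\ldots$ is an explicit determinant of order $(\pi/2)^{n^2/2+o(n^2)}$. We prove that, for every $n$ and $s$, this bound is attained on an open set of parameters. If each restriction must be homogeneous and concern a single shock, the bound is attained exactly for $n\le 3$, and up to a factor $(s(n-1)+1)^{n-1}$ in general. The key step is to show that the orthogonal group has a linear section with as many real points as its degree. This proves a conjecture of Brandt, Bruce, Brysiewicz, Krone and Robeva (2017), previously known for $n\le4$.
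\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{BK24}, henceforth BK, show that the instability of macroeconomic relations can help to identify them. In their structural vector autoregression with breaks (SVAR-WB) each regime has its own parameters, and restrictions across regimes replace some of the restrictions within them. Their central result, Theorem 5, is a rank condition for local identification. Their Theorem 6 adds that the condition holds almost everywhere once it holds somewhere.

A locally identified model may still have many parameter points with the same likelihood. The estimation algorithm of BK lists all of them, and their inference procedures use the whole list. The rank condition says nothing about the length of this list. The only general bound we know of is the one in \citet{BK20}, obtained by multiplying the degrees of the orthogonality equations. With $n$ variables and $s$ regimes that argument gives $2^{sn(n+1)/2}$. In this paper we strengthen the identification theorem of BK so that it gives the best possible bound. Let
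\begin{equation}
\label{eq:N}
N_n=\det\left[\binom{2n-2i-2j}{n-2i}\right]_{1\le i,j\le\lfloor n/2\rfloor},
\qquad D_n=2^nN_n .
\end{equation}

Our first result is a dichotomy. If the rank condition holds at one point, almost every identified set has at most $D_n^s$ elements. If it holds nowhere, almost every identified set is infinite. The restrictions may be non-homogeneous and may link different shocks as well as different regimes.

The second and main result is that $D_n^s$ cannot be lowered. For every $n$ and $s$ we construct a locally identified SVAR-WB whose identified set has exactly $D_n^s$ elements on an open set of parameters. BK require each restriction to be homogeneous and to concern one shock. Within that narrower class we reach the bound up to a factor that is polynomial in $s$. Hence $D_n$ is the exact growth rate per regime in their class too.

The third result is the geometric fact behind the second. The number $D_n$ is the degree of the complex orthogonal group, so it counts complex solutions, whereas structural parameters are real. We prove that all the solutions can be real at once.

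\subsection{Related literature}
\label{sec:lit}

Changes of regime are used for identification by \citet{Rigobon03}, \citet{LL08} and \citet{MM14}. \citet{BF15} extend the rank condition of \citet{AG97} to models in which the impact responses change at the break dates. BK allow the transformations of the parameters introduced by \citet{RWZ10}. All the linear restrictions considered by \citet{BF15} and by BK are covered here.

The closest mathematical work is \citet{BBBKR17}. They prove that the orthogonal group has degree $D_n$, and our upper bound follows quickly from their formula. They also conjecture (Conjecture 7.1) that the special orthogonal group has, for every $n$, a \emph{real witness set}. This is a linear section of complementary dimension that consists of as many real points as the degree. They found one numerically for $n=3$. \citet{BG26} construct one for $n=4$ and record the general case as open. Theorem \ref{theo:real} below settles it.

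Several tools in the proof come from elsewhere. Obtaining real solutions by degenerating a variety into linear spaces is a standard strategy, surveyed by \citet{Sottile11}. The normal form in Lemma \ref{lem:orbits}(i) is a version of those of \citet{Barannikov94} and \citet{Melnikov00}. Cutting orbit closures of square-zero triangular matrices by one entry at a time goes back to \citet{Rothbach09} and \citet{KZJ14}, and Lemmas \ref{lem:reduced} and \ref{lem:cut} adapt this idea to pairs of matrices. The use of torus-invariant curves is borrowed from the theory of Schubert varieties \citep{Carrell94}. The constant $\pi/2$ appears for a similar determinant in \citet{DFZJ06}. The new ingredients are a degeneration that links the orthogonal group to such orbit closures and a dimension bound showing that no solution is lost in it.

Section \ref{sec:model} sets out the model and Section \ref{sec:ident} states the results. Section \ref{sec:inference} draws the consequences for estimation and inference, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} contains the proofs and Appendix \ref{app:examples} three examples.

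\section{Econometric framework: SVAR with breaks}
\label{sec:model}

There are $n\ge2$ variables and $s\ge1$ regimes, separated by known dates. In regime $p$,
\begin{equation}
\label{eq:svar}
A_{p0}y_t=a_p+\sum_{i=1}^{l}A_{pi}y_{t-i}+\varepsilon_t ,
\end{equation}
where the $\varepsilon_t$ are independent $N(0,I_n)$ vectors. Put $A_{p+}=(a_p,A_{p1},\ldots,A_{pl})$ and $\theta=(A_{p0},A_{p+})_{p=1}^s$. The parameter space $\PS$ is the open set on which every $A_{p0}$ is invertible and every regime is stable. The reduced form consists of the matrices $A_{p0}^{-1}A_{p+}$ and $\Sigma_p=A_{p0}^{-1}A_{p0}^{-1\prime}$.

Let $\On$ be the group of real orthogonal $n\times n$ matrices, and let $\OC$ be the set of complex matrices with $Q'Q=I_n$. Both have dimension
\[
d=n(n-1)/2 .
\]
For $Q=(Q_1,\ldots,Q_s)\in\On^s$ write $\theta\cdot Q=(Q_p'A_{p0},Q_p'A_{p+})_{p=1}^s$. The points with the same reduced form as $\theta$ are exactly the points $\theta\cdot Q$, and different $Q$ give different points.

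\section{Theory of identification}
\label{sec:ident}

We first define the set to be counted, then describe the restrictions, and finally state the bound and its sharpness.

\subsection{Identification}

Let $\Adm\subset\PS$ be the set of parameters that satisfy the equality restrictions.

\begin{defin}[Identified set and local identification]
The identified set of $\theta\in\Adm$ is
\[
\IS(\theta)=\{\theta\cdot Q:\ Q\in\On^s\}\cap\Adm .
\]
The point $\theta$ is locally identified if it is isolated in $\IS(\theta)$.
\end{defin}

This is the set computed in Step 2 of Algorithm 3 of BK. Inequality restrictions, among which BK include sign normalizations, are applied afterwards and can only remove points. Our upper bounds are therefore valid with or without them. Their effect on the lower bounds is discussed after Theorem \ref{theo:sharp}.

\subsection{Identifying restrictions}

The restrictions bear on a $g\times n$ transformation $G_p(\theta)$ of the parameters of each regime. Examples are $A_{p0}'$, $A_{p+}'$, the impact responses $A_{p0}^{-1}$ and the long-run responses. Let $\mathbf G(\theta)$ be the $sg\times n$ matrix that stacks $G_1(\theta),\ldots,G_s(\theta)$. We keep Conditions 2 and 3 of BK.

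\begin{condition}
\label{cond:adm}
$G_p(\theta\cdot Q)=G_p(\theta)Q_p$ for all $\theta$, $Q$ and $p$.
\end{condition}

\begin{condition}
\label{cond:reg}
$\mathbf G$ is continuously differentiable on $\PS$ and its derivative is everywhere surjective.
\end{condition}

The set $\Adm$, assumed non-empty, is defined by
\begin{equation}
\label{eq:restr}
\mathbf R\,\ve\mathbf G(\theta)=\mathbf r,
\end{equation}
where $\mathbf R$ has full row rank. By Condition \ref{cond:reg} it is a manifold, and ``almost every'' refers to Lebesgue measure in its charts. The restrictions are \emph{homogeneous} if $\mathbf r=0$. They are \emph{shock-by-shock} if they have the form $\mathbf R_j\mathbf G(\theta)e_j=0$ for $j=1,\ldots,n$, where $e_j$ is the $j$-th column of $I_n$. Shock-by-shock restrictions are the class studied by BK. They include zero restrictions and stability restrictions.

\subsection{Conditions for identification and size of the identified set}

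\noindent\textit{The rank condition and an upper bound}
\medskip

\noindent
For skew-symmetric $n\times n$ matrices $H_1,\ldots,H_s$, define the linear map
\begin{equation}
\label{eq:J}
\mathbf J(\theta):\ (H_1,\ldots,H_s)\longmapsto
\mathbf R\,\ve\begin{pmatrix}G_1(\theta)H_1\\ \vdots\\ G_s(\theta)H_s\end{pmatrix}.
\end{equation}
The \emph{rank condition} holds at $\theta$ if $\rk\mathbf J(\theta)=sd$. For shock-by-shock restrictions this is the condition in Theorem 5 of BK.

\begin{theo}[Rank condition and size of the identified set]
\label{theo:upper}
Consider an SVAR-WB satisfying Conditions \ref{cond:adm} and \ref{cond:reg}, with restrictions as in Eq.~\eqref{eq:restr}.
\begin{enumerate}
\item[(a)] For every $\theta\in\Adm$, at most $D_n^s$ points of $\IS(\theta)$ satisfy the rank condition, and each of them is locally identified. If there are $D_n^s$ such points, $\IS(\theta)$ has no others.
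\item[(b)] Suppose the rank condition holds at some point of $\Adm$. Then, for almost every $\theta\in\Adm$, it holds at every point of $\IS(\theta)$, and so $\#\IS(\theta)\le D_n^s$.
\item[(c)] Suppose it holds at no point of $\Adm$. Then almost every $\theta\in\Adm$ fails to be locally identified.
\end{enumerate}
\end{theo}

\begin{proof}
The proof is in Appendix \ref{app:upper}.
\end{proof}

A failure of the rank condition at one particular point does not rule out local identification there, unless the point is regular in the sense of \citet{Rothenberg71}. Appendix \ref{ex:singular} gives an example. The necessity part of Theorem 5 of BK should be read with this qualification.

Table \ref{tab:bounds} compares the old and new bounds. For the three variables and two regimes of the application in BK, the bound falls from $4096$ to $256$.

\begin{table}[ht]
\centering
\caption{Bounds for one regime. With $s$ regimes each bound is raised to the power $s$.}
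\label{tab:bounds}
\smallskip
\begin{tabular}{lrrrrrr}
\hline\hline
$n$ & 2 & 3 & 4 & 5 & 6 & 7\\
\hline
$2^{n(n+1)/2}$ & 8 & 64 & 1024 & 32768 & 2097152 & 268435456\\
$D_n$ & 4 & 16 & 80 & 768 & 9536 & 223232\\
\hline\hline
\end{tabular}
\end{table}

\medskip
\noindent\textit{Sharpness of the bound}
\medskip

\noindent
The next theorem is the main result. It applies to every transformation with $g\ge n$, because Condition \ref{cond:reg} then provides a point at which all the $G_p$ have rank $n$.

\begin{theo}[The bound is attained]
\label{theo:sharp}
Let $n\ge2$ and $s\ge1$, and let Conditions \ref{cond:adm} and \ref{cond:reg} hold. Let $\theta^0\in\PS$ be a point at which every $G_p$ has rank $n$, and let $\mathcal N$ be a neighbourhood of $\theta^0$.
\begin{enumerate}
\item[(a)] There are $sd$ homogeneous restrictions, and a non-empty open subset of the resulting set $\Adm$, on which $\IS(\theta)$ consists of exactly $D_n^s$ points, all satisfying the rank condition.
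\item[(b)] There are $sd$ shock-by-shock restrictions, and a non-empty open subset of the resulting set $\Adm$, on which at least
\[
\frac{D_n^s}{(s(n-1)+1)^{n-1}}
\]
points of $\IS(\theta)$ satisfy the rank condition.
\end{enumerate}
In both cases one can also require that the number of these points lying in $\mathcal N$ be at least $2^{-ns}$ times the stated number.
\end{theo}

\begin{proof}
The proof occupies Appendices \ref{app:triangular} to \ref{app:real}.
\end{proof}

The last assertion accounts for inequality restrictions. Suppose that $\theta^0$ strictly satisfies the normalization $\diag(A_{p0})>0$ and finitely many sign, ranking or variance restrictions. Then at least $N_n^s$ of the points in (a) survive all of them.

Theorem \ref{theo:sharp} rests on a property of orthogonal matrices, which we state for one regime.

\begin{theo}[Real sections of the orthogonal group]
\label{theo:real}
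For every $n\ge2$ there are $d$ real linear forms on the $n\times n$ matrices whose zero set meets $\OC$ transversally in exactly $D_n$ points, all of them real. Half of these points have determinant one, and they form a real witness set of the special orthogonal group.
\end{theo}

\begin{proof}
The proof is in Appendix \ref{app:real}.
\end{proof}

The idea is to magnify $\OC$ around the $2^n$ diagonal sign matrices, with a different scale for each off-diagonal entry. For suitable scales the limit near each sign matrix is a union of $N_n$ real coordinate subspaces, each counted once. A real linear section meets each subspace in one real point, and these points persist when the magnification is finite. The work lies in showing that no part of the degree escapes to infinity and that no subspace is counted twice.

\medskip
\noindent\textit{The largest identified set}
\medskip

\noindent
Consider all SVAR-WBs with $n$ variables and $s$ regimes that satisfy the rank condition somewhere. Let $M(n,s)$ be the largest $k$ such that, in one of them, $\#\IS(\theta)\ge k$ on a set of positive measure. Let $M^\circ(n,s)$ be the same maximum over shock-by-shock restrictions.

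\begin{corol}
\label{cor:max}
For all $n\ge2$ and $s\ge1$,
\[
M(n,s)=D_n^s,\qquad
\frac{D_n^s}{(s(n-1)+1)^{n-1}}\le M^\circ(n,s)\le D_n^s ,
\]
and $M^\circ(n,s)=D_n^s$ for $n\le3$. In particular, $M^\circ(n,s)^{1/s}\to D_n$ as $s\to\infty$. As $n\to\infty$, uniformly in $s$, each of $M(n,s)$, $M^\circ(n,s)$ and $N_n^s$ equals $(\pi/2)^{(1+o(1))\,sn^2/2}$.
\end{corol}

\begin{proof}
The displayed relations follow from Theorems \ref{theo:upper} and \ref{theo:sharp}. The case $n\le3$ is in Appendix \ref{ex:small}. The last claim follows from Lemma \ref{lem:growth} and the inequality $s(n-1)+1\le n^s$.
\end{proof}

The earlier bound is thus too large by a factor $(4/\pi)^{(1+o(1))sn^2/2}$. Moreover, plain exclusion restrictions already produce the worst growth rate in $n$.

\begin{corol}
\label{cor:zero}
Let $l\ge(n-1)/2$. There is an SVAR-WB, restricted only by setting $sd$ lag coefficients to zero, that satisfies the rank condition and has $\#\IS(\theta)\ge(D_n/n^{n-1})^s$ on a non-empty open subset of $\Adm$.
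\end{corol}

\begin{proof}
The proof is in Appendix \ref{app:real}.
\end{proof}

\section{Estimation and inference in locally-identified SVAR-WBs}
\label{sec:inference}

For estimation, Theorem \ref{theo:upper}(a) gives a stopping rule. A solver that has found $D_n^s$ solutions satisfying the rank condition has found all the solutions. By Theorem \ref{theo:sharp}, no smaller number depending only on $n$ and $s$ has this property.

The inference procedures of BK work with the values that one impulse response takes on the identified set. One might hope that these are far fewer than the parameter points, or that many of them differ only in sign. In general neither is true.

\begin{corol}
\label{cor:irf}
In the setting of Theorem \ref{theo:sharp}, let $\eta(\theta)$ be the response of variable $i$ to shock $j$ at horizon $h$ in regime $p$. Suppose that at $\theta^0$ this variable responds to at least one shock at that horizon in that regime. Then there are $sd$ restrictions as in Eq.~\eqref{eq:restr}, and a non-empty open subset of $\Adm$, on which $|\eta|$ takes exactly $D_n^s$ distinct values on $\IS(\theta)$.
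\end{corol}

\begin{proof}
The proof is in Appendix \ref{app:real}.
\end{proof}

These are worst-case statements. The constructions use coefficients of very different magnitudes, and they say nothing about the number of solutions in a typical application.

\section{Conclusion}
\label{sec:conclusion}

The rank condition for an SVAR-WB implies more than local identification. It bounds almost every identified set by $D_n^s$ points, and this bound is exact for every number of variables and regimes. For the shock-by-shock restrictions of BK it gives the exact exponential rate, both in $s$ and in $n^2$. The proof also shows that every special orthogonal group has a real witness set.

Two finer questions remain open. We have not determined $M^\circ(n,s)$ exactly for $n\ge4$. And if the normalization $\diag(A_{p0})>0$ is imposed in every regime, we know only that the maximum over all linear restrictions lies between $N_n^s$ and $2^{ns}N_n^s$.

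\appendix

\section{Proofs}
\label{app:proofs}

\subsection{The upper bound}
\label{app:upper}

By Theorem 1.1 and Corollary 3.3 of \citet{BBBKR17}, $\OC$ has two irreducible components, each of degree $D_n/2$. B\'ezout's inequality \citep[Theorem 1]{Heintz83} states that $\deg(X\cap Y)\le\deg X\cdot\deg Y$ for algebraic sets $X,Y\subset\C^m$, where in this statement $\deg$ is the sum of the degrees of all irreducible components. The set $\OC^s$ is an intersection of $s$ cylinders of degree $D_n$. Therefore
\begin{equation}
\label{eq:bezout}
\text{an affine subspace meets $\OC^s$ in at most $D_n^s$ irreducible components.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Let $L$ be the affine space of real $sg\times n$ matrices $\Gamma$ with $\mathbf R\ve\Gamma=\mathbf r$. Write $\Gamma\cdot Q$ for the matrix with blocks $\Gamma_pQ_p$. The map in Eq.~\eqref{eq:J} depends on $\theta$ only through $\Gamma=\mathbf G(\theta)$, and linearly so. We denote it by $\mathbf J(\Gamma)$. By Condition \ref{cond:reg}, $\mathbf G:\Adm\to L$ is a submersion. Hence its image is open and preimages of null sets are null.

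(a) Fix any $\Gamma\in L$. The equations $\mathbf R\ve(\Gamma\cdot Q)=\mathbf r$ are affine in $Q$. At a solution $Q$, their derivative along the tangent vector $(Q_pH_p)_p$ is $\mathbf J(\Gamma\cdot Q)(H_1,\ldots,H_s)$. A real matrix has the same rank over $\R$ and over $\C$. So if this rank is $sd$, then $Q$ is isolated even among the solutions in $\OC^s$. All the claims now follow from \eqref{eq:bezout}.

(b) The set $L_0=\{\Gamma\in L:\rk\mathbf J(\Gamma)<sd\}$ is a proper algebraic subset of $L$. Consider the semialgebraic set
\[
W=\{(\Gamma,Q)\in L_0\times\On^s:\ \Gamma\cdot Q\in L\setminus L_0\}.
\]
By the argument for (a), its projection to $L_0$ has finite fibres. Thus $\dim W<\dim L$, and the image $L_1$ of $W$ under $(\Gamma,Q)\mapsto\Gamma\cdot Q$ is null in $L$. If $\Gamma\in L$ lies outside $L_0\cup L_1$, then no $\Gamma\cdot Q$ lies in $L_0$.

(c) Since $\mathbf G(\Adm)$ is open, the maximal rank $k$ of $\mathbf J$ on $L$ is less than $sd$. This rank is attained on an open set of full measure. Fix $\Gamma$ in that set. The map $(\tilde\Gamma,Q)\mapsto\tilde\Gamma\cdot Q$ on $L\times\On^s$ has rank $\dim L+\rk\mathbf J(\tilde\Gamma)$, which is constant for $\tilde\Gamma$ near $\Gamma$. By the constant rank theorem, its fibre through $\Gamma$ and the identity is locally a manifold of dimension $sd-k>0$. On this fibre $\tilde\Gamma=\Gamma\cdot Q^{-1}$ is determined by $Q$. Hence $\Gamma\cdot Q^{-1}\in L$ for some $Q$ different from the identity and arbitrarily close to it.
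\end{proof}

\subsection{Three lemmas on triangular matrices}
\label{app:triangular}

In this subsection and the next we work over $\C$. The degree of a cone is the sum of the degrees of its components of maximal dimension, counted with multiplicity. The cone $\{0\}$ has degree one.

Let $U=(u_{ij})$ and $V=(v_{ij})$ be strictly upper triangular $n\times n$ matrices. We identify the pair with
\[
P=\begin{pmatrix}0&U\\V&0\end{pmatrix},
\]
acting on $\C^{2n}$ with basis $\alpha_1,\ldots,\alpha_n,\beta_1,\ldots,\beta_n$. A basis vector has a \emph{kind}, $\alpha$ or $\beta$, and an \emph{index}. For basis vectors $x$ and $y$, let $E_{xy}$ be the matrix unit that sends $y$ to $x$.

Let $\mathcal C$ be the set of such $P$ with $P^2=0$, that is, with $UV=VU=0$. Let $\Grp$ be the group of matrices $\diag(b,c)$ with $b$ and $c$ invertible and upper triangular. It acts on $\mathcal C$ by conjugation, sending $(U,V)$ to $(bUc^{-1},cVb^{-1})$. An \emph{interval} is a non-empty set $I$ of consecutive indices. The ranks of the principal submatrices $U[I]$ and $V[I]$ are constant on each orbit.

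Call $P\in\mathcal C$ \emph{elementary} if it sends each basis vector to zero or to a basis vector, and no two to the same basis vector. If $P\sigma=\tau$ for basis vectors $\sigma$ and $\tau$, we speak of an \emph{arc} with \emph{source} $\sigma$ and \emph{target} $\tau$. The two have different kinds, and the target has the smaller index. Since $P^2=0$, different arcs are disjoint. A basis vector in no arc is \emph{free}. The ranks of $U[I]$ and $V[I]$ count the arcs with both indices in $I$ and with source of kind $\beta$ and $\alpha$, respectively. So these ranks determine an elementary matrix.

\begin{lemma}
\label{lem:orbits}
(i) Every orbit in $\mathcal C$ contains exactly one elementary matrix. Hence there are finitely many orbits, and each is determined by the ranks of the $U[I]$ and $V[I]$.

(ii) An orbit on which $\rk U[I]+\rk V[I]<|I|$ for every interval $I$ has dimension at most $d$.
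\end{lemma}

\begin{proof}
(i) Uniqueness was just noted. Let $P_q$ be the restriction of $P$ to the span of the basis vectors of index at most $q$, and suppose that $P_{q-1}$ is elementary. Each arc uses one vector of each kind. So $P_{q-1}$ has the same number $\nu_{q-1}$ of free vectors of each kind, and it has $q-1-\nu_{q-1}$ arcs.

The vector $P\beta_q$ lies in the kernel of $P_{q-1}$, so it is a combination of $\alpha$'s that are targets or free. We remove the targets from it by subtracting a combination of sources from $\beta_q$. If nothing remains, put $k_q=0$. Otherwise, order the free $\alpha$'s by index, and let the last one that occurs be the $k_q$-th. Take $P\beta_q$ as a new basis vector in its place. Treat $P\alpha_q$ in the same way, obtaining a number $k_q'$. These changes of basis belong to $\Grp$, leave $P_{q-1}$ unchanged and make $P_q$ elementary. Induction on $q$ proves (i).

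(ii) Let $P$ be elementary. The orbit of $P_q$ maps onto the orbit of $P_{q-1}$ with isomorphic fibres. By (i), the fibre over $P_{q-1}$ consists of the pairs of new columns that lead to the same $k_q$ and $k'_q$. Its dimension is $(q-1-\nu_{q-1})+k_q+k_q'$. Hence the orbit of $P$ has dimension
\[
d+\sum_{q=1}^n(k_q+k_q'-\nu_{q-1}),\qquad \nu_0=0 .
\]
Let $c_q\in\{0,1,2\}$ be the number of arcs whose source has index $q$, so that $\nu_q-\nu_{q-1}=1-c_q$. The \emph{depth} of such an arc is $\nu_{q-1}-k$, where $k$ is its number $k_q$ or $k_q'$. Let $m$ be the sum of the depths of all arcs, and let $\delta$ be the number of $q$ with $c_q=2$. The increment $\binom{\nu_q}2-\binom{\nu_{q-1}}2$ equals $\nu_{q-1}$, $0$ or $1-\nu_{q-1}$ when $c_q$ is $0$, $1$ or $2$. Therefore
\[
\sum_q(k_q+k_q'-\nu_{q-1})=\sum_q(c_q-1)\nu_{q-1}-m=\delta-\binom{\nu_n}{2}-m ,
\]
and it suffices to prove that $\delta\le m$.

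Let $c_q=2$ and put $h=\nu_{q-1}$, so that $\nu_q=h-1$. Let $a-1$ be the last index before $q$ at which $\nu$ is less than $h$. Then $\nu_{a-1}=h-1$, $c_a=0$, and $\nu_j\ge h$ for $a\le j<q$. For $I=\{a,\ldots,q\}$ we get $\sum_{j\in I}c_j=|I|$. By hypothesis, fewer than $|I|$ arcs have both indices in $I$. So some arc has a source of index $j$ with $a<j\le q$ and a target of index less than $a$.

Say this target is the $k$-th free vector of its kind in $P_{j-1}$. It and the $k-1$ free vectors before it were already free in $P_{a-1}$. Thus $k\le\nu_{a-1}$, which gives
\[
k<h\le\nu_{j-1}.
\]
Assign to $q$ the pair formed by this arc and the integer $h$. The pair determines $q$, as the first index from $j$ onwards at which $\nu$ is less than $h$. For a given arc, the number of integers $h$ satisfying the last display is its depth. Hence $\delta\le m$.
\end{proof}

Let $Z$ be the scheme of strictly upper triangular pairs $(U,V)$ defined by the entries of $UV$ and $VU$ and, for every interval $I$, by
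\begin{equation}
\label{eq:Z}
\text{the minors of $U[I]$ of order $\ge|I|/2$ and the minors of $V[I]$ of order $>|I|/2$.}
\end{equation}

\begin{lemma}
\label{lem:reduced}
Every irreducible component of $Z$ is an orbit closure of dimension at most $d$ and has multiplicity one.
\end{lemma}

\begin{proof}
The set underlying $Z$ is a union of orbits that satisfy the hypothesis of Lemma \ref{lem:orbits}(ii). So each component is the closure of an orbit of dimension at most $d$, and this orbit meets no other component. Let $P$ be its elementary matrix. We show that the Zariski tangent space of $Z$ at $P$ is spanned by directions of lines through $P$ that lie in $Z$. Such lines are tangent to the orbit, so it will follow that $Z$ is smooth at $P$.

Let $\Delta$ be a tangent vector. At $P$, the blocks $U$ and $V$ are partial permutation matrices. The adjugate of a singular partial permutation matrix has at most one non-zero entry. Hence each linearized minor either vanishes identically or sets one entry of $\Delta$ to zero.

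The remaining equations are $P\Delta+\Delta P=0$. The entry $(x,y)$ of $P\Delta$ is $\Delta_{\sigma y}$ if $x$ is the target of an arc with source $\sigma$, and is zero otherwise. The entry $(x,y)$ of $\Delta P$ is $\Delta_{x\tau'}$ if $y$ is the source of an arc with target $\tau'$, and is zero otherwise. So each non-trivial equation either sets one entry to zero or reads
\[
\Delta_{\sigma\sigma'}+\Delta_{\tau\tau'}=0
\]
for two different arcs $\sigma\mapsto\tau$ and $\sigma'\mapsto\tau'$. No entry occurs in two equations of the latter form.

The tangent space therefore has a basis of vectors of the forms $E_{xy}$ and $E_{\tau\tau'}-E_{\sigma\sigma'}$. Each such $\Delta$ satisfies $\Delta^2=0$ and has at most one non-zero entry in each of its two blocks. Consequently every defining polynomial of $Z$ is affine in $t$ along $P+t\Delta$. It vanishes at $t=0$ together with its derivative, so it vanishes on the whole line.
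\end{proof}

The \emph{level} of the entry $u_{ij}$ or $v_{ij}$ is $j-i$. Orbit closures are cones, by Lemma \ref{lem:orbits}(i).

\begin{lemma}
\label{lem:cut}
Let $Y\subset\mathcal C$ be a union of orbit closures of equal dimension. Let $z$ be an entry of $U$ or $V$ that does not vanish identically on any component of $Y$, and suppose that all entries of lower level vanish on $Y$. Then the set $Y\cap\{z=0\}$ is a union of orbit closures of dimension $\dim Y-1$, and it has the same degree as $Y$.
\end{lemma}

\begin{proof}
Since the entries of lower level vanish, each element of $\Grp$ multiplies $z|_Y$ by a non-zero constant. So the scheme $Y\cap\{z=0\}$ is $\Grp$-invariant. It is a proper hyperplane section of a reduced cone, and hence has pure dimension $\dim Y-1$ and degree $\deg Y$. We must show that each component has multiplicity one. Let $O$ be the dense orbit of a component and let $P\in O$ be elementary.

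\emph{A slice.} In the space of strictly upper triangular pairs, choose a coordinate subspace $F$ complementary to the tangent space of $O$ at $P$. Let $W$ be the scheme $Y\cap(P+F)$. The action map from $\Grp\times(P+F)$ to the space of pairs is smooth at $(I_{2n},P)$. The preimage of $Y$ is $\Grp\times W$, and that of $Y\cap\{z=0\}$ is $\Grp\times(W\cap\{z=0\})$. Hence, near $P$, $W$ is a reduced curve on which $z$ vanishes only at $P$. It suffices to show that this curve is a single line.

\emph{A torus.} Call each arc and each free vector of $P$ a \emph{cell}, and let $[x]$ be the cell of the basis vector $x$. Put $\chi(x)=1$ if $x$ is a source and $\chi(x)=0$ otherwise. Given non-zero numbers $\mu$ and $\lambda_{[x]}$, one for each cell, multiply the entry $(x,y)$ by
\begin{equation}
\label{eq:char}
\lambda_{[x]}\,\lambda_{[y]}^{-1}\,\mu^{1+\chi(x)-\chi(y)} .
\end{equation}
This is a diagonal conjugation followed by multiplication by $\mu$. These maps form a connected torus that preserves every orbit, fixes $P$ and preserves $F$. So it preserves each irreducible component $C$ of $W$ through $P$. Since $C$ is a curve, the coordinates of $F$ that do not vanish identically on $C$ have pairwise proportional exponent vectors in \eqref{eq:char}.

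\emph{The invariant curves.} The only entries with $[x]=[y]$ are the entries $(\tau,\sigma)$ of the arcs. They are tangent to $O$, so they are not coordinates of $F$. For all other entries, proportional exponent vectors are equal or opposite. The exponent of $\mu$ is $0$, $1$ or $2$. It follows that two different entries can have proportional exponent vectors in only two ways, each involving two arcs $\sigma\mapsto\tau$ and $\sigma'\mapsto\tau'$.
\begin{itemize}
\item The entries are $(\tau,\sigma')$ and $(\tau',\sigma)$, with opposite exponents. Then $\tau$ and $\tau'$ have the same kind. If $\tau$ has the smaller index, say, then $E_{\tau\sigma'}=E_{\tau\tau'}P-PE_{\tau\tau'}$ is tangent to $O$. So at most one of the two entries is a coordinate of $F$.
\item The entries are $(\tau,\tau')$ and $(\sigma,\sigma')$, with equal exponents. Here $(P+aE_{\tau\tau'}+bE_{\sigma\sigma'})^2=(a+b)E_{\tau\sigma'}$, so only the line $a+b=0$ lies in $\mathcal C$.
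\end{itemize}
Thus $C$ is a line, and it is determined by any one coordinate of $F$ that does not vanish identically on it. The entry $z$ is such a coordinate for every $C$. Hence there is only one $C$, and $z$ has a simple zero on it at $P$.
\end{proof}

\subsection{A degeneration of the orthogonal group}
\label{app:degeneration}

Let $w$ assign an integer weight to each variable. For a polynomial $h$, let $\ini_wh$ be the sum of its terms of least weight. For a homogeneous ideal $\fa$, let $\ini_w\fa$ be the ideal generated by the $\ini_wh$ with $h\in\fa$, and let $\mathbb V(\fa)$ be the scheme defined by $\fa$. We use three standard facts; see \citet[Section 15.8]{Eisenbud95} and \citet[Proposition 1.13]{Sturmfels96}.
\begin{enumerate}
\item[(F1)] The ideals $\fa$ and $\ini_w\fa$ have the same Hilbert function, and hence the same dimension and degree.
\item[(F2)] There is a flat family over the $t$-line whose fibre at $t\ne0$ is $\{y:(t^{w_k}y_k)_k\in\mathbb V(\fa)\}$ and whose fibre at $t=0$ is $\mathbb V(\ini_w\fa)$. It is defined over $\R$ if $\fa$ is.
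\item[(F3)] $\ini_{w'}(\ini_w\fa)=\ini_{Kw+w'}\fa$ for all large integers $K$.
\end{enumerate}

Our variables are $x_0$ and the entries of an $n\times n$ matrix $X=(x_{ij})$. Write
\[
X=\Lambda+U+V',\qquad \tilde U=\Lambda+U,\qquad\tilde V=\Lambda+V,
\]
where $\Lambda$ is diagonal and $U$ and $V$ are strictly upper triangular. Let $\fa_0$ be generated by the homogeneous polynomials that vanish at $(x_0,X)=(1,Q)$ for all $Q\in\OC$. The cone $\mathbb V(\fa_0)$ has dimension $d+1$ and degree $D_n$. A \emph{sign matrix} is a diagonal matrix with entries $\pm1$.

\begin{lemma}
\label{lem:degen}
There are weights $w$, zero on $x_0$ and the $x_{ii}$ and positive on the other $x_{ij}$, and a family $\mathcal B$ of $N_n$ sets of $d$ off-diagonal positions, with the following property. The components of maximal dimension of $\mathbb V(\ini_w\fa_0)$ are the linear spaces
\[
L(S,B)=\{\Lambda=x_0S,\ \ x_{ij}=0\text{ for all off-diagonal }(i,j)\notin B\},
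\]
where $S$ is a sign matrix and $B\in\mathcal B$, and each has multiplicity one.
\end{lemma}

\begin{proof}
We take a sequence of initial ideals and combine the weights at the end.

\medskip
\emph{Step 1: from orthogonal to triangular matrices.} Put $\xi_k=-(n+1)^{n-k}$. Then $\xi_1<\cdots<\xi_n$, and
\begin{equation}
\label{eq:gaps}
\xi_a-\xi_{a-1}>n(\xi_n-\xi_a)\qquad(2\le a\le n).
\end{equation}
Let $w^{(1)}$ give weight $|\xi_i-\xi_j|$ to $x_{ij}$ and weight zero to $x_0$, and let $\fa_1=\ini_{w^{(1)}}\fa_0$. For $i\le j$, the terms of least weight in $\sum_kx_{ik}x_{jk}$ and in $\sum_kx_{ki}x_{kj}$ are those with $i\le k\le j$. Hence $\fa_1$ contains the entries of
\begin{equation}
\label{eq:inverse}
\tilde U\tilde V-x_0^2I_n\qquad\text{and}\qquad\tilde V\tilde U-x_0^2I_n .
\end{equation}

To control the hyperplane $x_0=0$ we need further elements of $\fa_1$. Let $I$ be an interval with least element $a$. Let $\rho,\gamma\subset I$ have $r$ elements each, and put $\bar\rho=I\setminus\rho$, $\bar\gamma=I\setminus\gamma$ and $\bar r=|I|-r$. Write $X[\rho,\gamma]$ for the submatrix with rows $\rho$ and columns $\gamma$. An empty determinant equals one. We claim that
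\begin{equation}
\label{eq:squares}
x_0^{2(\bar r-r)^+}\det\tilde U[\rho,\gamma]^2-x_0^{2(r-\bar r)^+}\det\tilde V[\bar\gamma,\bar\rho]^2\in\fa_1 ,
\end{equation}
where $k^+=\max(k,0)$.

Let $Q\in\OC$ and $T=Q[\rho,\bar\gamma]$. After the columns $\bar\gamma$ are deleted, the rows $\rho$ of $Q$ have Gram matrix $I_r-TT'$. After the rows $\rho$ are deleted, the columns $\bar\gamma$ have Gram matrix $I_{\bar r}-T'T$. These two matrices have equal determinants. The Cauchy--Binet formula gives
\begin{equation}
\label{eq:CB}
\sum_{|J|=r,\ J\cap\bar\gamma=\emptyset}\det Q[\rho,J]^2
=\sum_{|J|=\bar r,\ J\cap\rho=\emptyset}\det Q[J,\bar\gamma]^2 ,
\end{equation}
where $J$ ranges over subsets of $\{1,\ldots,n\}$. Homogenizing with $x_0$ turns this identity into an element of $\fa_0$.

Write $\xi(J)=\sum_{j\in J}\xi_j$ and $\omega=\xi(\gamma)-\xi(\rho)=\xi(\bar\rho)-\xi(\bar\gamma)$. Note that $\omega\le n(\xi_n-\xi_a)$. Consider a monomial of $\det X[\rho,J]$, for a set $J$ on the left of \eqref{eq:CB}. If $J$ has an element less than $a$, the weight of the monomial exceeds $\omega$, by \eqref{eq:gaps}. In every case the weight is at least $\xi(J)-\xi(\rho)$, with equality exactly when all factors lie on or above the diagonal. Among the $r$-subsets of $\{a,\ldots,n\}\setminus\bar\gamma$, the sum $\xi(J)$ is minimized only by $J=\gamma$. So all these monomials have weight at least $\omega$, and those of weight $\omega$ make up $\det\tilde U[\rho,\gamma]$. The transposed argument applies to the right of \eqref{eq:CB}, with $J=\bar\rho$ as the minimizer. Thus the homogenized identity has no terms of weight below $2\omega$, and its part of weight $2\omega$ is \eqref{eq:squares}. This proves the claim.

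Finally, by \eqref{eq:inverse} and triangularity, $\tilde U[I]\tilde V[I]$ equals $x_0^2$ times the identity modulo $\fa_1$. We invert $x_0$ and apply Jacobi's formula for the minors of an inverse matrix. This shows that, for some $k\ge0$ and a suitable sign,
\begin{equation}
\label{eq:jacobi}
x_0^k\Big(x_0^{2\bar r}\det\tilde U[\rho,\gamma]\pm\det\tilde V[\bar\gamma,\bar\rho]\prod_{i\in I}x_{ii}\Big)\in\fa_1 .
\end{equation}

\emph{Step 2: from triangular matrices to orbit closures.} Give weight $-(n+1)$ to each $u_{ij}$, weight $-n$ to each $v_{ij}$, and weight zero to the other variables. Let $\fa_2$ be the resulting initial ideal of $\fa_1$. By \eqref{eq:inverse}, it contains the polynomials $x_{ii}^2-x_0^2$ and the entries of $UV$ and $VU$.

If $r\ge\bar r$, then $r(n+1)>\bar rn$. In this case \eqref{eq:squares} and \eqref{eq:jacobi} show that $\fa_2$ contains
\[
\det U[\rho,\gamma]^2\qquad\text{and}\qquad x_0^{k+2\bar r}\det U[\rho,\gamma].
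\]
If $r<\bar r$, then $r<n$, and so $r(n+1)<\bar rn$. In this case they show that $\fa_2$ contains
\[
\det V[\bar\gamma,\bar\rho]^2\qquad\text{and}\qquad x_0^k\det V[\bar\gamma,\bar\rho]\prod_{i\in I}x_{ii}.
\]
The minors that occur here are exactly those in \eqref{eq:Z}.

Let $\mathcal S$ be the union of the $2^n$ lines $\{\Lambda=x_0S\}$ in the space of $(x_0,\Lambda)$. The squared minors show that $\mathbb V(\fa_2)\subset\mathcal S\times Z$ as sets. The other elements show that the inclusion holds for the schemes on the open set $x_0\ne0$, where each $x_{ii}$ is invertible.

By (F1), $\mathbb V(\fa_2)$ has dimension $d+1$, while $\dim Z\le d$ by Lemma \ref{lem:reduced}. So every component of maximal dimension is the product of a line of $\mathcal S$ and a $d$-dimensional component of $Z$. In particular it meets the set $x_0\neq0$. By Lemma \ref{lem:reduced} again, it has multiplicity one.

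For a sign matrix $S$, the map $X\mapsto SX$ preserves $\fa_0$ and hence all its initial ideals. These maps permute the lines of $\mathcal S$ transitively. They send $(U,V)$ to $(SU,VS)$, which lies in the same orbit. Hence the components of maximal dimension make up a product $\mathcal S\times Y$, where $Y$ is a union of $d$-dimensional orbit closures. By (F1), $\deg Y=D_n/2^n=N_n$.

\medskip
\emph{Step 3: from orbit closures to coordinate subspaces.} List the entries of $U$ and $V$ as $z_1,\ldots,z_{2d}$, in order of non-decreasing level. For $k\ge1$, let $\fa_{k+2}$ be the initial ideal of $\fa_{k+1}$ for the weight that is one on $z_k$ and zero elsewhere. For $B\subset\{1,\ldots,2d\}$, let $\C^B$ be the span of the corresponding coordinate axes. We show by induction on $k$ that
\begin{equation}
\label{eq:induction}
\mathbb V(\fa_{k+2})\supset\mathcal S\times\bigcup_{B\subset\{1,\ldots,k\}}(\C^B+Y_B),
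\qquad\sum_B\deg Y_B=N_n .
\end{equation}
Here each $Y_B$ is a possibly empty union of orbit closures of dimension $d-|B|$ on which $z_1,\ldots,z_k$ vanish. For $k=0$ take $Y_\emptyset=Y$.

Assume \eqref{eq:induction} and put $z=z_{k+1}$. Let $Y_B^0$ be the union of the components of $Y_B$ on which $z$ vanishes identically, and let $Y_B^1$ be the union of the others. Let $h\in\fa_{k+2}$ have initial form $z^mh_0$, where $h_0$ does not involve $z$.

This form vanishes on $\mathcal S\times(\C^B+Y_B^0)$, because either $m>0$ or $h_0=h|_{z=0}$. Next, $h/z^m$ vanishes on $\mathcal S\times(\C^B+Y_B^1)$. So $h_0$ vanishes on the part of this set where $z=0$. Since $h_0$ does not involve $z$, it vanishes on
\[
\mathcal S\times\big(\C^{B\cup\{k+1\}}+(Y_B^1\cap\{z=0\})\big).
\]
We therefore take $Y_B^0$ as the new $Y_B$, and $Y_B^1\cap\{z=0\}$ as $Y_{B\cup\{k+1\}}$. By Lemma \ref{lem:cut}, these sets have the required form and the sum of the degrees is unchanged.

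For $k=2d$, each non-empty $Y_B$ is $\{0\}$ and has $|B|=d$. So there are exactly $N_n$ such sets $B$. Let $\mathcal B$ be their family, viewed as sets of positions in $X$. The scheme $\mathbb V(\fa_{2d+2})$ contains the $D_n$ distinct spaces $L(S,B)$, each of dimension $d+1$. By (F1) it has dimension $d+1$ and degree $D_n$. Hence it has no other component of that dimension, and all multiplicities are one.

By (F3), Steps 2 and 3 amount to a single weight $w'$ that vanishes on $x_0$ and the $x_{ii}$. For large $K$, the weight $w=Kw^{(1)}+w'$ is positive off the diagonal and satisfies $\ini_w\fa_0=\fa_{2d+2}$.
\end{proof}

\subsection{Real solutions}
\label{app:real}

A common zero in $\On^s$ of $sd$ affine functions is \emph{non-singular} if their differentials along $\On^s$ are linearly independent there.

\begin{lemma}
\label{lem:forms}
(a) There are $sd$ real linear forms in $(Q_1,\ldots,Q_s)$ with $D_n^s$ non-singular common zeros in $\On^s$.

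(b) There are $sd$ real linear forms, each involving only the columns $Q_1e_j,\ldots,Q_se_j$ for a single $j$, with at least $D_n^s/(s(n-1)+1)^{n-1}$ non-singular common zeros in $\On^s$.

In both cases, at least $2^{-ns}$ times the stated number of these zeros can be placed in any given neighbourhood of the identity.
\end{lemma}

\begin{proof}
Take the family (F2) for the weights of Lemma \ref{lem:degen}, restrict it to the chart $x_0=1$, and form its $s$-fold product over the $t$-line. This is a flat family defined over $\R$, with coordinates $y_{p,ij}$. Its fibre at $t\ne0$ is $\OC^s$ under the substitution
\begin{equation}
\label{eq:subst}
(Q_p)_{ij}=t^{w_{ij}}y_{p,ij}.
\end{equation}
Its fibre at $t=0$ contains $D_n^s$ real affine spaces of dimension $sd$, indexed by $(S_p,B_p)_{p=1}^s$. We call them \emph{sheets}. On a sheet the diagonal coordinates equal $\pm1$, the coordinates in $B_1,\ldots,B_s$ are unrestricted, and the others are zero. Since the multiplicities are one, each sheet has a proper algebraic subset outside which the fibre is smooth and locally equal to the sheet. We call the points outside this subset \emph{good}.

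For (a), consider the forms
\[
\ell_k=\sum_{p}\sum_{i\ne j}c_{k,p,ij}\,y_{p,ij}-c_k\,y_{1,11},\qquad k=1,\ldots,sd .
\]
On a given sheet, the equations $\ell_k=0$ are a square linear system with right-hand sides $\pm c_k$. We require its matrix to be invertible and its solution to be good. This is a Zariski-open condition on the coefficients. It can be met, because the matrix can be made the identity and the right-hand side is arbitrary. There are finitely many sheets, so some real coefficients satisfy the condition on all of them.

This gives one real point on each sheet, and these points are distinct. A flat family is smooth at every smooth point of a fibre. So near each of our points, the real points of the family form a manifold on which $t,\ell_1,\ldots,\ell_{sd}$ are local coordinates. For small real $t\ne0$, each point therefore continues to a real non-singular zero in the fibre at $t$. Under \eqref{eq:subst} these become $D_n^s$ non-singular zeros in $\On^s$ of real linear forms.

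For (b), attach to a tuple $(B_1,\ldots,B_s)\in\mathcal B^s$ the vector $(f_1,\ldots,f_n)$, where $f_j$ is the total number of its positions in column $j$. We have $0\le f_j\le s(n-1)$ and $\sum_jf_j=sd$. So there are at most $(s(n-1)+1)^{n-1}$ such vectors, and one of them is shared by at least $N_n^s/(s(n-1)+1)^{n-1}$ tuples. Fix this vector, and for each $j$ take $f_j$ forms of the type
\[
\sum_p\sum_{i:\,i\ne j}c_{k,p,i}\,y_{p,ij}-c_k\,y_{1,jj}.
\]
Each of the chosen tuples has $2^{ns}$ sheets. On each of them the system is block diagonal with square blocks, and the argument for (a) applies.

Finally, $w_{ij}>0$ for $i\ne j$. So as $t\to0$, the zero that comes from a sheet tends to $(S_1,\ldots,S_s)$. A fraction $2^{-ns}$ of the sheets used have $S_1=\cdots=S_s=I_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:real}]
Apply Lemma \ref{lem:forms}(a) with $s=1$. By \eqref{eq:bezout} there are no other complex zeros. Each component of $\OC$ has degree $D_n/2$, so it contains at most half of the zeros, and hence exactly half.
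\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sharp}]
Let $K_p$ be a left inverse of $G_p(\theta^0)$. Given the forms $\ell_k$ of Lemma \ref{lem:forms}, regarded as functions of $(Q_1,\ldots,Q_s)$, impose the restrictions
\begin{equation}
\label{eq:transfer}
\ell_k\big(K_1G_1(\theta),\ldots,K_sG_s(\theta)\big)=0,\qquad k=1,\ldots,sd .
\end{equation}
They are homogeneous, and in case (b) they are shock-by-shock. By Condition \ref{cond:adm}, at $\theta^0\cdot Q$ they read $\ell_k(Q)=0$. A zero $Q$ is non-singular exactly when the rank condition holds at $\theta^0\cdot Q$. In particular the restrictions are linearly independent.

By the implicit function theorem, these finitely many non-singular zeros persist when $\theta^0$ is replaced by any point of a small open neighbourhood $\mathcal U\subset\PS$. The required set is
\[
\Adm\cap\{\theta\cdot Q:\ \theta\in\mathcal U,\ Q\in\On^s\},
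\]
which is non-empty and open in $\Adm$. In case (a) the count is exact by Theorem \ref{theo:upper}(a). The assertion about $\mathcal N$ follows from the last sentence of Lemma \ref{lem:forms}, once $\mathcal U$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
Lemma \ref{lem:forms}(b) with $s=1$ gives equations $b_k'Qe_{j(k)}=0$, $k=1,\ldots,d$, with at least $D_n/n^{n-1}$ non-singular solutions. Take $G_p=A_{p+}'$, and select $d$ of the $nl\ge d$ lagged variables. In each regime, exclude the $k$-th of them from equation $j(k)$.

Define $\theta^0$ by $A_{p0}=I_n$, with the selected columns of $A_{p+}$ equal to $\epsilon b_1,\ldots,\epsilon b_d$ and the other columns zero. For small $\epsilon>0$ every regime is stable. At $\theta^0\cdot Q$ the restrictions read $\epsilon b_k'Q_pe_{j(k)}=0$ for all $k$ and $p$. They have at least $(D_n/n^{n-1})^s$ non-singular solutions, which persist as in the previous proof.
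\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:irf}]
We have $\eta(\theta^0\cdot Q)=b'Q_pe_j$ for some vector $b\ne0$. Its square is non-constant on each connected component of $\On^s$. So the pairs $Q\ne\tilde Q$ that give equal values of $|\eta|$ form a semialgebraic set of dimension less than $2sd$.

Now consider all systems of $sd$ real affine equations in $Q$. Requiring two given distinct points to be solutions imposes $2sd$ independent linear conditions on the coefficients. Hence the systems that have two solutions with equal $|\eta|$ form a null set. The systems with $D_n^s$ non-singular solutions in $\On^s$ form an open set, which is non-empty by Lemma \ref{lem:forms}(a). Choose a system in the open set but outside the null set, and turn it into restrictions as in \eqref{eq:transfer}. The $D_n^s$ values of $|\eta|$ stay distinct when $\theta^0$ is perturbed slightly.
\end{proof}

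\subsection{The growth rate}

\begin{lemma}
\label{lem:growth}
$\log N_n=\tfrac12n^2\log(\pi/2)+o(n^2)$.
\end{lemma}

\begin{proof}
Give the circle $|\zeta-1|=1$ its uniform probability measure. The $L^2$ inner product of $\zeta^a$ and $\zeta^b$ is $\sum_k\binom ak\binom bk=\binom{a+b}{a}$. So \eqref{eq:N} is the Gram determinant of the powers $\zeta^k$ with $k=n-2,n-4,\ldots$ and $k\ge0$. It equals the product over these $k$ of the numbers $h_k$, where $h_k$ is the least squared $L^2$ norm of a monic polynomial $\varphi$ of degree $k$ with $\varphi(-\zeta)=(-1)^k\varphi(\zeta)$.

Let $\Omega$ be the union of the discs $|\zeta\pm1|\le1$, and let $T_k$ be the least supremum norm on $\Omega$ of a monic polynomial of degree $k$. By symmetrization, $T_k$ is attained by a polynomial with the above parity. For every polynomial with that parity, the supremum on $\Omega$ equals the supremum on the circle. The latter lies between the $L^2$ norm and $\sqrt{k+1}$ times that norm. Hence $T_k^2/(k+1)\le h_k\le T_k^2$.

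The sequence $T_k^{1/k}$ converges to the logarithmic capacity of $\Omega$ \citep[Section 5.5]{Ransford95}. The function $\tan(\pi/(2\zeta))$ maps the complement of $\Omega$ in the Riemann sphere conformally onto the unit disc, and it behaves like $(\pi/2)/\zeta$ at infinity. So the capacity is $\pi/2$. Thus $\log h_k=2k\log(\pi/2)+o(k)$, and summing over $k$ proves the lemma.
\end{proof}

\section{Examples}
\label{app:examples}

\subsection{Bivariate and trivariate SVAR-WBs that attain the bound}
\label{ex:small}

Take $G_p=A_{p0}^{-1}$ and a reduced form with $\Sigma_p=I_n$. The impact matrix of each regime is then an orthogonal matrix $Q_p$.

For $n=2$, set its entry $(1,2)$ to zero. The solutions in each regime are the $4=D_2$ sign matrices, and they are non-singular.

For $n=3$, require that shock $j$ have no impact on variable $j$, for $j=1,2,3$. Orthogonality of the columns gives $q_{31}q_{32}=q_{21}q_{23}=q_{12}q_{13}=0$. The solutions are the two cyclic permutation matrices with arbitrary column signs, which makes $16=D_3$ matrices. At each of them, the diagonal entries of $Q_pH_p$ are the three free entries of $H_p$ up to sign. So the rank condition holds.

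In both cases the $D_n^s$ solutions persist for nearby reduced forms. Hence $M^\circ(n,s)=D_n^s$ for $n\le3$.

\subsection{The degeneration for four variables}

For $n=4$, the equations of $Z$ reduce to $u_{12}=u_{23}=u_{34}=0$ and
\[
v_{12}v_{23}=v_{23}v_{34}=v_{34}u_{13}=u_{13}u_{24}=u_{24}v_{12}=0 .
\]
The five products are the edges of a pentagon. A component of $Z$ leaves unrestricted two non-adjacent vertices of the pentagon, together with $u_{14}$, $v_{13}$, $v_{14}$ and $v_{24}$. So $Z$ consists of $5=N_4$ coordinate subspaces of dimension $6=d$. Combined with the $16$ sign matrices, they give $80$ real orthogonal matrices. Of these, $40$ have determinant one, the number attained by \citet{BG26}.

\subsection{A locally identified point at which the rank condition fails}
\label{ex:singular}

Let $n=s=2$ and $G_p=A_{p0}'$. Impose the shock-by-shock restrictions $(A_{10})_{12}=0$ and $(A_{10})_{11}=(A_{20})_{11}$, and consider a point with $A_{10}=A_{20}=I_2$. The first restriction forces $Q_1$ to be a sign matrix. The second then gives $(Q_2)_{11}=\pm1$, so $Q_2$ is a sign matrix too. The identified set is finite, and the point is locally identified. However, $\mathbf J$ sends $(H_1,H_2)$ to $((H_1)_{21},0)$, so its rank is $1$, while $sd=2$.

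\end{document}
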